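\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usetikzlibrary{arrows.meta}
\usepackage{subcaption}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\pa}{\operatorname{pa}_C}
\newcommand{\an}{\operatorname{an}_C}
\newcommand{\CUT}{\mathrm{CUT}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bR}{\boldsymbol{R}}
\tikzset{ex/.style={draw,circle,inner sep=1pt,minimum size=6mm},
 cf/.style={ex,fill=gray!25}, ar/.style={-{Latex}}}

\title{Sharp bounds with covariates: A recursion for nested graphs\\ and a dichotomy in the binary instrumental variable setting}
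\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Covariate averaging extends causal bounds to covariates of any type, but it can discard what a causal graph says about those covariates. Linear programming uses the whole graph, but it requires discrete covariates and grows exponentially with their numbers of levels. We consider graphs in which one unrestricted confounder affects the exposure and the outcome, and each covariate is a pre-exposure variable that is either independent of this confounder or a child of it. We single out two small patterns of arrows. If neither occurs, the sharp bounds are given by a backward recursion of conditional expectations and finite-dimensional convex programs. The covariates may be continuous, while the other observed variables are discrete. With discrete covariates, the recursion becomes a linear program whose size is linear in that of the probability table. In the binary instrumental variable setting we prove the converse. For every graph in the class that contains either pattern, exact computation of the sharp bounds on the risk difference is NP-hard as the numbers of levels grow, and no linear program of polynomial size represents them.
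\end{abstract}

\section{Introduction}

An investigator who cannot rule out unmeasured confounding can still report bounds on a causal effect. In the binary instrumental variable (IV) setting, the sharp bounds are those of \citet{balke}. Most studies also record covariates. The usual way to include them is to compute bounds within each stratum and then average \citep{cai,levis}. This idea has since been developed for general stratum-specific linear programs \citep{benmichael}.

\citet{jonzon} showed why averaging can lose information once the covariates have a known place in a directed acyclic graph (DAG). The stratum-specific bounds may be \emph{pointwise} sharp, each being attained by some model, without being \emph{uniformly} sharp, that is, attained by a single model. They obtained the sharp, or \emph{covariate-optimal}, bounds by the method of \citet{sachs}, and noted that this method is expensive and unavailable for continuous covariates. Thus the practical question remains: when averaging is not sharp, what should replace it?

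General methods for sharp bounds in a DAG do not settle this. The program of \citet{sachs} has one unknown for each response type, and the number of types is exponential in the number of covariate levels. \citet{shridharan} prune this program, and \citet{bellot} characterizes, for discrete variables in a larger class of graphs, when a linear program exists. Neither determines for which graphs a small one exists. \citet{boushehrian} show that symbolic IV bounds need exponentially many terms as the number of outcome levels grows. With covariates, however, counting terms does not measure difficulty, since even an average of Balke--Pearl bounds has exponentially many terms when written as one maximum.

In this article we answer the question for graphs with the two-sided structure of \citet{sachs}, under the assumptions of Section~\ref{sec:prelim}. We call a graph \emph{nested} if it avoids two patterns, on three and four vertices. For nested graphs, Theorem~\ref{thm:rec} gives the covariate-optimal bounds for any number of covariates of any type. One averages a convex function over the unconfounded covariates, and its Legendre transform over the confounded ones. Theorem~\ref{thm:dich} shows that in the binary IV setting, nestedness is exactly the boundary of tractable exact computation. The hardness holds for each non-nested graph separately, for the ordinary risk difference, and for data known to fit the graph.

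Several of the tools are borrowed. The duality is that of multistage stochastic programming \citep{rockafellar}, and averaging of support functions is used in partial identification by \citet{beresteanu}. Nested information is a familiar source of tractability in decision problems \citep{lauritzen}. Our two patterns are the Bell and instrumental structures, whose relationship is studied by \citet{vanhimbeeck}, and the source of hardness is the cut polytope \citep{pitowsky,fiorini}.

\section{Preliminaries and Notation}\label{sec:prelim}

Let $G$ be a DAG, interpreted as a nonparametric structural equation model with measurable equations. Its observed variables are of four kinds:
\begin{itemize}
\item a nonempty set $\bM$ of \emph{main variables}, such as an exposure, an outcome and mediators;
\item a possibly empty vector $Z$ of instruments;
\item \emph{exogenous covariates} $\bC$;
\item \emph{confounded covariates} $\bW$.
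\end{itemize}
The variables $\bM$ and $Z$ take finitely many values. Each covariate takes values in an arbitrary standard Borel space, so it may be continuous or multivariate. We write $\bS=(\bC,\bW)$. Following \citet{sachs}, we call $(\bC,Z)$ the \emph{left side} and $(\bW,\bM)$ the \emph{right side}. We assume the following throughout.
\begin{enumerate}
\item An unrestricted unobserved variable $U$ is a parent of every right-side variable and includes their error terms. They have no other unobserved parents.
\item The left side has no right-side parents and is independent of $U$. Its members may be related to each other in any way, provided that $P(Z=z\mid\bC)>0$ almost surely for every $z$.
\item The observed parents of a confounded covariate are covariates.
\end{enumerate}
A \emph{model} consists of structural equations and distributions with these properties. An observed distribution $P$ is \emph{compatible} with $G$ if some model generates it.

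Fixing $U$ and the covariate parents in the equation of a main variable $V$ leaves a function of its remaining parents. This function is the \emph{response variable} $R_V$. The vector $\bR=(R_V)_{V\in\bM}$ ranges over a finite set $\mathcal R$ that does not depend on the covariates. Our estimand is
\[
\theta=\E f(\bS,\bR),
\]
where $f$ is bounded and measurable. Examples are the causal risk difference and the value of a given treatment rule. We treat lower bounds, since upper bounds follow on replacing $f$ by $-f$.

Let $p(s)$ be the vector of probabilities $P(\bM=v\mid Z=z,\bS=s)$. Since $(\bR,Z)$ determines $\bM$ and $Z\indep(\bS,\bR)\mid\bC$, there is a known zero-one matrix $\Gamma$ such that, almost surely,
\begin{equation}\label{eq:obs}
p(\bS)=\Gamma\,P(\bR=\cdot\mid\bS).
\end{equation}
A compatible $P$ is determined by $p$, the law of $\bS$, and the law of $Z$ given $\bC$.

\section{Definitions}

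\begin{definition}
For compatible $P$, the \textbf{covariate-optimal} bound $L^{co}(P)$ is the infimum of $\theta$ over all models that generate $P$. The \textbf{covariate-averaged} bound is $\bar L(P)=\E L_{\bS}$, where $L_s$ is the minimum of $\langle f(s,\cdot),\pi\rangle$ over the laws $\pi$ on $\mathcal R$ with $\Gamma\pi=p(s)$.
\end{definition}

By \eqref{eq:obs}, $\bar L\le L^{co}$. Below, $S\not\to B$ means that this arrow is absent from $G$.

\begin{definition}
An exogenous covariate is \textbf{excluded} if there is a main variable of which it is not a parent. Let $S$ be an excluded covariate and let $A$ and $B$ be right-side variables.
\begin{itemize}
\item A \textbf{relay} consists of arrows $S\to A\to B$, where $A$ is a confounded covariate and $S\not\to B$.
\item A \textbf{crossing} consists of arrows $S\to A$ and $S'\to B$, where $S'$ is another exogenous covariate, $S\not\to B$ and $S'\not\to A$.
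\end{itemize}
The graph $G$ is \textbf{nested} if it contains neither a relay nor a crossing.
\end{definition}

Figure~\ref{fig:dags} gives examples. For a right-side variable $A$, let $\pa(A)$ be the set of its parents in $\bC$. Let $\an(A)\supseteq\pa(A)$ be the set of exogenous covariates that have a directed path to $A$ whose intermediate vertices, if any, are confounded covariates. A confounded covariate $W$ is then a function of $(\an(W),U)$, and $R_V$ is a function of $(\an(V),U)$.

\begin{figure}[ht]
\centering
\newcommand{\core}{\node[ex] (Z) at (0,0) {$Z$};\node[cf] (X) at (1.2,0) {$X$};
\node[cf] (Y) at (2.4,0) {$Y$};\draw[ar] (Z)--(X);\draw[ar] (X)--(Y);}
\begin{subfigure}[b]{.23\textwidth}\centering
\begin{tikzpicture}\core
\node[ex] (S) at (2.4,1.2) {$S$};\draw[ar] (S)--(Y);
\end{tikzpicture}\caption{Nested}\label{fig:a}\end{subfigure}
\begin{subfigure}[b]{.23\textwidth}\centering
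\begin{tikzpicture}\core
\node[ex] (S) at (1.2,1.2) {$S$};\node[ex] (T) at (2.4,1.2) {$S'$};
\draw[ar] (S)--(X);\draw[ar] (T)--(Y);
\end{tikzpicture}\caption{A crossing}\label{fig:b}\end{subfigure}
\begin{subfigure}[b]{.23\textwidth}\centering
\begin{tikzpicture}\core
\node[ex] (S) at (0,1.2) {$S$};\node[cf] (W) at (1.2,1.2) {$W$};
\draw[ar] (S)--(W);\draw[ar] (W)--(X);\draw[ar] (S)--(X);
\end{tikzpicture}\caption{Nested}\label{fig:c}\end{subfigure}
\begin{subfigure}[b]{.23\textwidth}\centering
\begin{tikzpicture}\core
\node[ex] (S) at (0,1.2) {$S$};\node[cf] (W) at (1.2,1.2) {$W$};
\draw[ar] (S)--(W);\draw[ar] (W)--(X);
\end{tikzpicture}\caption{A relay}\label{fig:d}\end{subfigure}
\caption{IV graphs with covariates. Shaded vertices are the children of $U$, which is not drawn.}
\label{fig:dags}
\end{figure}

\section{General Results}

We first arrange a nested graph in stages. Let $D_0$ be the set of exogenous covariates that are not excluded. Let $W_0$ be the set of confounded covariates $W$ with $\an(W)\subseteq D_0$.

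\begin{proposition}\label{prop:chain}
If $G$ is nested, then every right-side variable $A\notin W_0$ satisfies $D_0\subseteq\pa(A)=\an(A)$. These sets are totally ordered by inclusion.
\end{proposition}

\begin{proof}
Let $S\in\an(A)$ be excluded. Since there is no relay, $S$ is a parent of each successive vertex on its path to $A$, so $S\in\pa(A)$. For the first claim it remains to show that $D_0\subseteq\pa(A)$. This holds by definition if $A$ is a main variable. Otherwise $A$ has an excluded parent $S$, and $S\not\to V$ for some main variable $V$. Every $S'\in D_0$ is a parent of $V$. It is therefore a parent of $A$, or there would be a crossing. Finally, two incomparable sets $\pa(A)$ and $\pa(B)$, both containing $D_0$, would give a crossing.
\end{proof}

List the distinct sets among $D_0$, these $\pa(A)$ and $\bC$ as
\[
D_0\subsetneq D_1\subsetneq\dots\subsetneq D_k=\bC .
\]
Put $C_0=D_0$. For $j\ge1$, put $C_j=D_j\setminus D_{j-1}$, and let $W_j$ be the confounded covariates with $\an(W)=D_j$. For $j\ge0$, let $R_j$ be the response variables $R_V$ with $\pa(V)=D_j$. Empty blocks are treated as constants. The covariate history is
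\[
H_j=(C_0,W_0,\dots,C_j,W_j),\qquad H_k=\bS .
\]
Let $\Delta_j$ be the simplex of laws of $R_{\le j}=(R_0,\dots,R_j)$. For $\rho\in\Delta_j$, let $\rho^-\in\Delta_{j-1}$ be its margin.

Call $(\pi_0,\dots,\pi_k)$ \emph{admissible} if each $\pi_j$ is a measurable $\Delta_j$-valued function of $H_j$ and, almost surely,
\begin{equation}\label{eq:adm}
\E[\pi_j^-\mid H_{j-1},C_j]=\pi_{j-1},\qquad j=1,\dots,k.
\end{equation}
The next result says exactly when solutions chosen in different strata belong to one model.

\begin{proposition}\label{prop:glue}
Let $G$ be nested, let $P$ be compatible, and let $\pi$ be a measurable $\Delta_k$-valued function of $\bS$. Then $\pi$ is the conditional law of $\bR$ given $\bS$ in some model generating $P$ if and only if $\Gamma\pi=p(\bS)$ almost surely and $\pi$ is the last term of an admissible sequence.
\end{proposition}

\begin{proof}
In any model, $(W_{<j},R_{<j})$ is a function of $(D_{j-1},U)$ by Proposition~\ref{prop:chain}. Hence
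\begin{equation}\label{eq:ci}
C_j\indep(W_{<j},R_{<j})\mid D_{j-1}.
\end{equation}
It follows that $\pi_j=P(R_{\le j}=\cdot\mid H_j)$ satisfies \eqref{eq:adm}. Together with \eqref{eq:obs}, this proves necessity.

For sufficiency, let $Q$ be the law of $(\bS,\bR)$ in which $\bS$ has its observed law and $\bR$ has conditional law $\pi=\pi_k$. Backward induction in \eqref{eq:adm} shows that under $Q$, the law of $R_{\le j}$ given $H_j$ is $\pi_j$, and $C_j\indep R_{<j}\mid H_{j-1}$. Compatibility of $P$ gives $C_j\indep W_{<j}\mid D_{j-1}$. Thus $Q$ satisfies \eqref{eq:ci}.

Take any model generating $P$. Keep its left side and its equations for $W_0$, and append independent uniform variables $\zeta_0,\dots,\zeta_k$ to $U$. Use $\zeta_0$ to draw $R_0$ from $\pi_0$. For $j=1,\dots,k$, use $\zeta_j$ to draw $(W_j,R_j)$ from its $Q$-conditional law given $(H_{j-1},R_{<j},C_j)$. These draws can be made measurably because the spaces are standard Borel.

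Everything drawn by stage $j$ is a function of $D_j$ and the enlarged $U$. Each variable whose equation is replaced at stage $j$ has all of $D_j$ as parents, so the construction defines a model for $G$. This model also satisfies \eqref{eq:ci}. Induction on $j$ therefore shows that $(H_j,R_{\le j})$ has the same law as under $Q$. By \eqref{eq:obs}, the model generates $P$.
\end{proof}

We now define the recursion. Start with
\[
\phi_k(\pi,s)=\begin{cases}\langle f(s,\cdot),\pi\rangle&\text{if }\Gamma\pi=p(s),\\+\infty&\text{otherwise.}\end{cases}
\]
For $j=k,\dots,1$, let $\pi\in\Delta_{j-1}$, let $\lambda$ range over real vectors of the same length as $\pi$, and put
\begin{align}
g_j(\lambda,h_j)&=\min_{\rho\in\Delta_j}\bigl\{\phi_j(\rho,h_j)-\langle\lambda,\rho^-\rangle\bigr\},\label{eq:g}\\
\psi_j(\pi,h_{j-1},c_j)&=\sup_\lambda\bigl\{\langle\lambda,\pi\rangle+\E[g_j(\lambda,H_j)\mid h_{j-1},c_j]\bigr\},\label{eq:psi}\\
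\phi_{j-1}(\pi,h_{j-1})&=\E[\psi_j(\pi,h_{j-1},C_j)\mid h_{j-1}].\label{eq:phi}
\end{align}
The expectations use fixed regular conditional distributions of the observed covariates. Every optimization has dimension at most $|\mathcal R|$.

\begin{theorem}\label{thm:rec}
Let $G$ satisfy Assumptions 1--3 and be nested, and let $P$ be compatible. Then
\[
L^{co}(P)=\E\Bigl[\min_{\pi\in\Delta_0}\phi_0(\pi,H_0)\Bigr],
\]
and some model attains this bound. If $\bS$ takes $N<\infty$ values, then $L^{co}(P)$ is the value of a linear program with $N|\mathcal R|$ unknowns and $O(N)$ constraints, for fixed $G$ and fixed ranges of $Z$ and $\bM$.
\end{theorem}

The proof is in the Supplementary Materials. If no covariate is excluded, then $k=0$ and the formula is $\bar L$. Otherwise some response variables must have the same law across strata. Step \eqref{eq:phi} holds that law fixed while averaging over exogenous covariates. Across confounded covariates only its mean is fixed, and the multiplier $\lambda$ in \eqref{eq:psi} enforces this. Step \eqref{eq:g} is a stratum-specific bound for an estimand tilted by $\lambda$.

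\subsection{Example}\label{sec:one}

A graph with one covariate $S$, of any dimension, is always nested. If $S$ is confounded, or is a parent of every main variable, then $L^{co}=\bar L$. Otherwise $k=1$ and $W_1$ is empty. Then \eqref{eq:g} and \eqref{eq:psi} amount to taking the Legendre transform of a closed convex function twice, and
\begin{equation}\label{eq:one}
L^{co}=\min_\pi\E\,\psi(\pi,S),\qquad
\psi(\pi,s)=\min\bigl\{\langle f(s,\cdot),\rho\rangle:\rho\in\Delta_1,\ \Gamma\rho=p(s),\ \rho^-=\pi\bigr\}.
\end{equation}
Here $\pi$ is the joint law of the response variables of those main variables that are not children of $S$, and an empty minimum is $+\infty$. In comparison, $\bar L=\E\min_\pi\psi(\pi,S)$. The two bounds differ only in the order of minimizing and averaging.

\section{IV setting}

\subsection{Preliminaries and Notation}

We now let $\bM=(X,Y)$ and $\theta=\E[Y(1)-Y(0)]$, and add the following to Assumptions 1--3.
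\begin{enumerate}\setcounter{enumi}{3}
\item The variables $Z$, $X$ and $Y$ are binary, $Z\to X\to Y$, and $Z\not\to Y$.
\end{enumerate}
The response variables are $R_X=(X(0),X(1))$ and $R_Y=(Y(0),Y(1))$. Thus $|\mathcal R|=16$, and $L_s$ is the conditional Balke--Pearl bound.

For discrete covariates, the \emph{table} $t$ is the array of probabilities $P(\bW=w,X=x,Y=y\mid\bC=c,Z=z)$. To study computation we fix $G$ and let the numbers of levels vary. The input is the law of the left side together with a table, both rational and known to be compatible with $G$.

For given numbers of levels and a given law of the left side, a \emph{linear representation} of the bound is an identity
\[
L^{co}(t)=\min\{\langle a,q\rangle:Fq\ge b+F't\}
\]
that holds for all compatible tables, with $a$, $b$, $F$ and $F'$ not depending on $t$. Its \emph{size} is the number of inequalities. The program of \citet{sachs}, any symbolic bound given as a maximum of affine functions of $t$, and the program of Theorem~\ref{thm:rec} all have this form.

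\subsection{Results}

\begin{theorem}\label{thm:dich}
Let $G$ be a fixed graph satisfying Assumptions 1--4.
\begin{enumerate}
\item[(a)] If $G$ is nested, the covariate-optimal bound on the risk difference is given by Theorem~\ref{thm:rec}, with optimizations of dimension at most $16$. For discrete covariates it can be computed in polynomial time, and it has a linear representation of size linear in that of the table.
\item[(b)] If $G$ is not nested, computing the bound exactly is NP-hard, even for strictly positive compatible tables. Moreover, there is a constant $\gamma>0$ such that, for every large $K$, some choice of at most $K$ levels per covariate and a uniform left side forces every linear representation to have size at least $2^{\gamma\sqrt K}$.
\end{enumerate}
\end{theorem}

Part (a) follows from Theorem~\ref{thm:rec}. In part (b), NP-hardness is under polynomial-time Turing reductions. The statement about size needs no complexity assumption. Since the table has size polynomial in $K$, it shows that polynomial-size representations exist exactly for nested graphs.

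The full proof of (b) is in the Supplementary Materials. It uses the fact that, in the absence of defiers, the distribution of the observed variables among compliers is identified by a difference between the two arms \citep{imbens}. We construct tables that can always be generated if defiers are allowed. A certain value of $\theta$ can be reached only without defiers. A relay or crossing then forces the compliers to carry $n$ binary variables with prescribed pairwise distributions, and deciding whether such variables exist is NP-hard.

\subsection{Examples}

\subsubsection{A prognostic covariate}

In Figure~\ref{fig:a}, $S$ affects only the outcome. The shared parameter in \eqref{eq:one} is the law of $R_X$. As in \citet{rr2010}, it is determined by the proportion $d$ of defiers. The proportions of always-takers and never-takers are $\alpha=P(X{=}1\mid Z{=}0)-d$ and $\nu=P(X{=}0\mid Z{=}1)-d$.

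Write $p_{yx.zs}=P(Y{=}y,X{=}x\mid Z{=}z,S{=}s)$. In stratum $s$, the proportions of always-takers with $Y(1)=y$ can be any numbers in $[0,\min_zp_{y1.zs}]$ that sum over $y$ to $\alpha$. The proportions of never-takers with $Y(0)=y$ can be any numbers in $[0,\min_zp_{y0.zs}]$ that sum to $\nu$. Hence $d$ is feasible in almost every stratum exactly when $\alpha,\nu\ge0$ and $d$ is at least
\[
d^*=\operatorname*{ess\,sup}_s\ \max\Bigl\{\sum_y(p_{y1.0s}-p_{y1.1s})^+,\ \sum_y(p_{y0.1s}-p_{y0.0s})^+\Bigr\}.
\]
For feasible $d$, the smallest value of $P(Y(1){=}1\mid s)$ is $p_{11.0s}+p_{11.1s}-\min(\alpha,p_{11.0s},p_{11.1s})$. The analogous expression holds for $P(Y(0){=}0\mid s)$, and the two can be attained together. Both are nondecreasing in $d$. With $\alpha$ and $\nu$ evaluated at $d^*$, we obtain
\begin{align*}
L^{co}=\E\bigl[&p_{11.0S}+p_{11.1S}-\min(\alpha,p_{11.0S},p_{11.1S})\\
{}+{}&p_{00.0S}+p_{00.1S}-\min(\nu,p_{00.0S},p_{00.1S})\bigr]-1 .
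\end{align*}
This bound is sharp for any type of $S$.

For instance, let $U$ be binary with mean $1/4$, and let $X=Z\oplus U$, where $\oplus$ is addition modulo two. Let $S$ be binary with mean $r\in(0,1)$. Put $Y=X$ if $S=1$ and $Y=X\oplus U$ if $S=0$. Covariate averaging gives the interval $[1/2,(1+r)/2]$. Here $d^*=1/4$ and $L^{co}=(1+r)/2$, so the effect is point identified.

Figure~\ref{fig:b} adds a second instrument. Equivalently, it allows the instrument to have many levels. Without the prognostic covariate, that model has closed-form sharp bounds \citep{rr2014}. With it, there is a crossing and the problem is NP-hard.

\subsubsection{A covariate affected by an additional IV}

In Figure~\ref{fig:c}, $R_0=R_Y$, $C_1=S$, $W_1=W$ and $R_1=R_X$. Let $\Pi(s,w)$ be the polytope of laws of $R_Y$ that the binary IV model allows given $p(s,w)$. By Theorem~\ref{thm:rec}, $L^{co}$ is the smallest risk difference among the laws $\pi$ of $R_Y$ such that, for almost every $s$,
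\[
\langle\lambda,\pi\rangle\ge\E\Bigl[\min_{\rho\in\Pi(s,W)}\langle\lambda,\rho\rangle\Bigm|S=s\Bigr]\quad\text{for all }\lambda\in\mathbb R^4 .
\]
Thus the polytopes are averaged over $W$ and then intersected over $S$. Deleting $S\to X$, as in Figure~\ref{fig:d}, creates a relay and makes the problem NP-hard. So does adding $W\to Y$.

\section{Conclusions}

In nested graphs satisfying Assumptions 1--3, the information lost by covariate averaging can be recovered in full, also for continuous covariates. It suffices to carry a convex function of a few response probabilities through the averaging. In the binary IV setting, every other graph in the class makes exact computation hard. The two cases can be told apart by inspecting a few arrows.

The scope of the results is limited in three ways. First, if the right side has several independent confounders, merging them into $U$ gives bounds that are valid but need not be sharp. Second, the converse is proved only for the IV setting and for exact computation, so it leaves room for useful approximations. Third, the results concern population quantities. The essential supremum in $d^*$ shows that rare strata can determine the sharp bound, and estimation will have to take this into account.

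\appendix
\section*{Supplementary Materials}

\section{Proof of Theorem~\ref{thm:rec}}

\paragraph{Measurability.} We use the following case of the selection theorem of \citet{brown}. If a Borel function of $(\rho,h)$ is lower semicontinuous in $\rho$, and $\rho$ ranges over a compact metric space, then its minimum over $\rho$ is Borel in $h$ and is attained by a Borel function of $h$. The value $+\infty$ is accommodated by a bounded increasing transformation.

We claim that each $\phi_j$ is jointly Borel, convex and lower semicontinuous in $\pi$, and bounded below by $-\|f\|_\infty$. This is clear for $j=k$. If it holds for $j$, then $g_j$ is Borel. For each $h_j$, the function $g_j(\cdot,h_j)$ is either identically $+\infty$ or $1$-Lipschitz in the maximum norm. The supremum in \eqref{eq:psi} may therefore be restricted to rational $\lambda$. Hence $\psi_j$ is Borel, and it is convex and lower semicontinuous in $\pi$. Taking $\lambda=0$ gives the lower bound. Integration preserves these properties, by Fatou's lemma, which proves the claim for $j-1$.

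\paragraph{One stage.} Fix $j\ge1$ and let $\mathcal F=\sigma(H_{j-1},C_j)$. Let $\mathcal K$ be the set of measurable $\Delta_j$-valued functions of $H_j$. For a vector-valued $\pi\in L^2(\mathcal F)$, define
\[
v(\pi)=\inf\bigl\{\E\phi_j(\rho,H_j):\rho\in\mathcal K,\ \E[\rho^-\mid\mathcal F]=\pi\bigr\}.
\]
We show that, for $\Delta_{j-1}$-valued $\pi$,
\begin{equation}\label{eq:stage}
v(\pi)=\E\psi_j(\pi,H_{j-1},C_j),
\end{equation}
and that the infimum is attained when it is finite.

For feasible $\rho$ and rational $\lambda$, we have $\phi_j(\rho,H_j)\ge\langle\lambda,\rho^-\rangle+g_j(\lambda,H_j)$. Condition on $\mathcal F$, take the supremum over $\lambda$, and take expectations. This gives $\ge$ in \eqref{eq:stage}.

The set $\mathcal K$ is convex, closed and bounded in $L^2$, hence weakly compact. The functional $\rho\mapsto\E\phi_j(\rho,H_j)$ is convex and, by Fatou's lemma, lower semicontinuous. It is therefore weakly lower semicontinuous. Since $\rho\mapsto\E[\rho^-\mid\mathcal F]$ is linear and continuous, finite infima are attained, and $v$ is convex, lower semicontinuous and bounded below. By the Fenchel--Moreau theorem, $v$ equals its biconjugate:
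\begin{align*}
v(\pi)&=\sup_{\Lambda\in L^2(\mathcal F)}\Bigl\{\E\langle\Lambda,\pi\rangle+\inf_{\rho\in\mathcal K}\E\bigl[\phi_j(\rho,H_j)-\langle\Lambda,\rho^-\rangle\bigr]\Bigr\}\\
&=\sup_{\Lambda\in L^2(\mathcal F)}\E\bigl[\langle\Lambda,\pi\rangle+g_j(\Lambda,H_j)\bigr]\ \le\ \E\psi_j(\pi,H_{j-1},C_j).
\end{align*}
The second equality uses a Borel minimizer in \eqref{eq:g}, and the inequality follows by conditioning on $\mathcal F$. This proves \eqref{eq:stage}.

\paragraph{All stages.} By Proposition~\ref{prop:glue}, $L^{co}$ is the infimum of $\E\phi_k(\pi_k,\bS)$ over admissible sequences. It is finite because $P$ is compatible. If $\pi$ is a function of $H_{j-1}$ alone, the right side of \eqref{eq:stage} equals $\E\phi_{j-1}(\pi,H_{j-1})$. Minimizing in turn over $\pi_k,\dots,\pi_1$ therefore gives $L^{co}=\inf_{\pi_0}\E\phi_0(\pi_0,H_0)$. A Borel pointwise minimizer $\pi_0$ attains this infimum and yields the stated formula. Attainment in \eqref{eq:stage} supplies $\pi_1,\dots,\pi_k$, and Proposition~\ref{prop:glue} supplies the model.

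\paragraph{Discrete covariates.} Take as unknowns the probabilities $q(s,r)\ge0$ of $(\bS,\bR)$, and write $q$ also for their margins. By Proposition~\ref{prop:glue} and its proof, the attainable $q$ are exactly those that satisfy \eqref{eq:obs} and \eqref{eq:ci}, that is,
\begin{align*}
\Gamma q(s,\cdot)&=P(\bS=s)\,p(s),\\
q(h_{j-1},c_j,r_{<j})&=P(c_j\mid c_0,\dots,c_{j-1})\,q(h_{j-1},r_{<j}),\qquad j=1,\dots,k.
\end{align*}
The objective is $\sum_{s,r}f(s,r)q(s,r)$, and there are $O(N)$ constraints. The coefficients depend only on the law of $\bC$. For $s=(c,w)$, the entries of $P(\bS=s)p(s)$ equal $P(c)P(w,v\mid c,z)$, so they are linear in the table. \qed

\section{Proof of Theorem~\ref{thm:dich}(b)}

For $n\ge2$, let $\CUT_n$ be the convex hull of the vectors $\bigl((-1)^{b_i+b_{i'}}\bigr)_{i<i'}$ with $b\in\{0,1\}^n$. Up to an affine change of coordinates, this is the cut polytope. We use two known facts.
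\begin{itemize}
\item[(F1)] Deciding whether a rational vector belongs to $\CUT_n$ is NP-hard (\citealp{pitowsky}; \citealp[Section 4.4]{deza}).
\item[(F2)] Every polyhedron that projects onto $\CUT_n$ requires $2^{\Omega(n)}$ inequalities \citep{fiorini}.
\end{itemize}
For each vector $m=(m_{ii'})_{i<i'}$ with entries in $[-1,1]$, we construct a compatible table $t_m$ and a number $\tau_m$, both affine in $m$, such that
\begin{equation}\label{eq:red}
L^{co}(t_m)\le\tau_m\quad\Longleftrightarrow\quad m\in\CUT_n .
\end{equation}

\subsection*{Step 1: Reduction to two configurations}

We retain a few covariates and give all others a single level. We claim that this can be done so that one of the following holds.
\begin{itemize}
\item[(R)] There is a path $S\to A\to\dots\to B$ with $S\not\to B$, where $S$ is exogenous and the intermediate vertices, of which there is at least one, are confounded covariates. The retained covariates are those on this path.
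\item[(C)] There are distinct exogenous covariates $S,S'$ and right-side variables $A,B$. The retained covariates are those among these four. The only retained parent of $A$ is $S$, and the only retained parent of $B$ is $S'$. Either $A$ is a covariate or $(A,B)=(Y,X)$.
\end{itemize}
We claim in addition that \emph{if $B$ is a covariate, then $X$ or $Y$ has no retained parent}. The word ``retained'' refers only to covariates.

If $\an(V)\ne\pa(V)$ for some $V\in\{X,Y\}$, then (R) holds with $B=V$. So suppose that $\an(V)=\pa(V)$ for both. If $G$ has a relay $S\to A\to B$, then $B$ must be a covariate. Choose $V\in\{X,Y\}$ with $S\not\to V$. Since $S\notin\an(V)$, neither $A$ nor $B$ is a parent of $V$, and (R) holds with the additional property.

Otherwise $G$ has a crossing and no relay. Again choose $V$ with $S\not\to V$. If $S'\to V$, replace $B$ by $V$. Should $A$ be a covariate, it is not a parent of $V$, because $S\notin\an(V)$. If $S'\not\to V$, then $S'$ is also excluded and $V\notin\{A,B\}$. Since there is no relay, a covariate among $A,B$ is then a parent neither of the other one nor of $V$. In both cases (C) holds with the additional property, after exchanging $(S,A)$ and $(S',B)$ if necessary.

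\subsection*{Step 2: The table}

Give the left side the uniform law. Define a set of labels
\[
J=\{0\}\cup\{(i,u):1\le i\le n,\ u\in\{0,1\}\},
\]
and for $b\in\{0,1\}^n$ put $\sigma_0(b)=1$ and $\sigma_{(i,u)}(b)=\mathbf 1\{b_i=u\}$. We describe deterministic sets of structural equations, called \emph{units}. Each depends on a vector $b$ and a mark $e\in\{0,1\}$. In each unit, $A$ computes a value $a_s(b,e)$ from the level $s$ of $S$, and $B$ receives a label $\ell\in J$.

In configuration (C), the levels of $S$ are $0,\dots,n$, the levels of $S'$ are the labels, and $\ell=S'$. We set
\[
a_0(b,e)=e,\qquad a_i(b,e)=b_i\quad(i\ge1).
\]
In configuration (R), the levels of $S$ are the pairs $(j,j')\in J^2$ and the symbols $(j,*)$ with $j\in J\setminus\{0\}$. We set
\[
a_{(j,j')}(b,e)=\begin{cases}j&\text{if }\sigma_j(b)=1,\\j'&\text{otherwise,}\end{cases}
\qquad
a_{(j,*)}(b,e)=\begin{cases}0&\text{if }e=1,\\j&\text{otherwise.}\end{cases}
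\]
The later intermediate vertices on the path copy $A$, and $\ell=A$.

If $A$ is a covariate, it equals $a_s(b,e)$. If $B$ is a covariate, it equals $\sigma_\ell(b)$. For the main variables, put
\[
\xi=\begin{cases}\sigma_\ell(b)&\text{if }B=X,\\1&\text{otherwise,}\end{cases}
\qquad
\eta=\begin{cases}\sigma_\ell(b)&\text{if }B=Y,\\a_s(b,e)&\text{if }A=Y,\\1&\text{otherwise,}\end{cases}
\]
and define four families of units:
\[
\begin{array}{c|c|cc|cc}
\text{unit}&\text{mark}&X(0)&X(1)&Y(0)&Y(1)\\\hline
\mathsf c(b,e)&e&0&\xi&0&\eta\\
\mathsf d(b)&0&1&1-\xi&0&\eta\\
\mathsf a(b)&0&1&1&1&\eta\\
\mathsf n(b)&0&0&0&0&0
\end{array}
\]
All of them respect $G$, and so does any mixture, since $U$ can select the unit. We use the same symbol for a unit and its table. Then
\begin{equation}\label{eq:swap}
\mathsf c(b,0)+\mathsf d(b)=\mathsf a(b)+\mathsf n(b).
\end{equation}
Indeed, the four units have the same covariate values. At each value of the left side, either pair produces $(X,Y)=(0,0)$ once and $(X,Y)=(1,\eta)$ once.

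Define signed weights
\[
\mu(b)=2^{-n}\Bigl\{1+\sum_{i<i'}m_{ii'}(-1)^{b_i+b_{i'}}\Bigr\}.
\]
They sum to one. Their one-dimensional margins are uniform, and their two-dimensional margins are $\{1+m_{ii'}(-1)^{b_i+b_{i'}}\}/4$. We have $m\in\CUT_n$ if and only if some probability law has these two-dimensional margins. For the forward implication, symmetrize a law representing $m$ under flipping all coordinates.

With $\varepsilon=n^{-2}$ and $\kappa=(1-\varepsilon)/2$, set
\begin{equation}\label{eq:table}
t_m=\kappa\sum_b2^{-n}\{\mathsf a(b)+\mathsf n(b)\}+\varepsilon\sum_b\mu(b)\,\mathsf c(b,1).
\end{equation}
Each covariate has $O(n^2)$ levels, and each entry of a unit's table depends on at most two coordinates of $b$. Hence $t_m$ can be computed in polynomial time.

\subsection*{Step 3: The table is compatible for every $m$}

The mark matters only at the level $s=0$ in (C) and at the levels $(j,*)$ in (R). At those levels, each entry depends on at most one coordinate of $b$. It follows that
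\[
\sum_b\{\mu(b)-2^{-n}\}\{\mathsf c(b,1)-\mathsf c(b,0)\}=0 .
\]
Together with \eqref{eq:swap}, this gives
\[
t_m=\sum_b2^{-n}\{\varepsilon\,\mathsf c(b,1)+\kappa\,\mathsf d(b)\}
+\sum_b\bigl[\kappa2^{-n}+\varepsilon\{\mu(b)-2^{-n}\}\bigr]\mathsf c(b,0).
\]
The coefficients sum to one, and they are nonnegative because $\varepsilon\binom n2\le\kappa$. Thus $t_m$ is a mixture of units.

\subsection*{Step 4: The threshold}

Consider any model generating $t_m$. For each value $c$ of $\bC$, the confounded covariates and response variables are functions of $U$. We may therefore compare events in different strata as events about $U$. All relations between events below hold up to null sets.

The outcome $(X,Y)=(0,1)$ has probability zero under $t_m$. Hence $Y(0)=1$ implies $X(0)=X(1)=1$, and
\begin{equation}\label{eq:y0}
P(Y(0)=1\mid c)\le P(X(0)=1\mid c)=\kappa .
\end{equation}

Call the configuration \emph{exceptional} if $B=X$ and either (C) holds with $S'\not\to Y$, or (R) holds and $Y$ has no retained parent. Call it \emph{regular} otherwise. Note that $(A,B)=(Y,X)$ is exceptional. Define a reference stratum $c^*$ for each $c$ as follows:
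\begin{itemize}
\item in a regular configuration, $c^*=c$;
\item in an exceptional configuration (C), $c^*=(s,0)$ when $c=(s,\ell)$;
\item in an exceptional configuration (R), $c^*$ is the level $(0,0)$.
\end{itemize}
In each case $R_Y$ is the same function of $U$ at $c$ as at $c^*$. Therefore
\begin{equation}\label{eq:y1}
P(Y(1)=1\mid c)\ge t_m(X=1,Y=1\mid c^*,Z=1).
\end{equation}
Let $\tau_m$ be the average over $c$ of the right side of \eqref{eq:y1}, minus $\kappa$. Then $\theta\ge\tau_m$, with equality if and only if \eqref{eq:y0} and \eqref{eq:y1} are equalities for every $c$.

Suppose that $m\in\CUT_n$. In \eqref{eq:table}, replace $\mu$ by a probability law with the same two-dimensional margins. This leaves the table unchanged and gives a model in which \eqref{eq:y0} is an equality.

In an exceptional configuration, the label at $c^*$ is $0$, so $\xi=1$ there and \eqref{eq:y1} is also an equality. In a regular configuration, change $Y(1)$ in the units $\mathsf c(b,1)$ from $\eta$ to $\xi\eta$. This is a change only if $B=X$, and regularity then gives $Y$ a parent from which the unit can compute $\ell$. The table is unaffected, and every unit in the model now has $Y(1)\le X(1)$. So \eqref{eq:y1} is again an equality. In both cases $\theta=\tau_m$, which proves one direction of \eqref{eq:red}.

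\subsection*{Step 5: Consequences of attaining the threshold}

Suppose that $L^{co}(t_m)\le\tau_m$. There are finitely many deterministic sets of structural equations, so the infimum is attained. Take a model with $\theta=\tau_m$.

Equality in \eqref{eq:y0} gives $Y(0)=X(0)\le X(1)$ in every stratum. In a regular configuration, equality in \eqref{eq:y1} also gives $Y(1)\le X(1)$. There are no defiers, so
\begin{equation}\label{eq:comp}
P\bigl(R_X=(0,1),Y(1)=y,\bW=w\mid c\bigr)=t_m(w,1,y\mid c,Z{=}1)-t_m(w,1,y\mid c,Z{=}0).
\end{equation}
The units $\mathsf a(b)$ and $\mathsf n(b)$ in \eqref{eq:table} cancel from this difference. What remains is $\varepsilon$ times the $\mu$-weight of those $b$ for which $\mathsf c(b,1)$ has $\xi=1$, $\eta=y$ and covariate values $w$.

Let $A_s$ be the value of $A$ at level $s$ in the present model. If $A=Y$, let $A_s$ instead be the value of $Y(1)$ at that level. By Step 1, $A_s$ is a function of $U$ alone. Likewise $B$, or its response variable, is a function of $U$ and the label. In (R) this uses that the intermediate vertices of the path are equal with probability one. For each label $\ell$, define an event $F_\ell$ about $U$ as follows.
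\begin{itemize}
\item If $B=X$, let $F_\ell$ be the event that $R_X=(0,1)$ at label $\ell$.
\item If $B=Y$, let $F_\ell$ be the event that $R_Y=(0,1)$ at label $\ell$. The configuration is regular. Hence, in every stratum, $R_Y=(0,1)$ is equivalent to $R_X=(0,1)$ and $Y(1)=1$.
\item If $B$ is a covariate, the configuration is regular and $Y=X$ under $t_m$. Thus $X(1)\le Y(1)$ as well, and $R_X=R_Y$ in every stratum. One of $X,Y$ has no retained parent, so $\{R_X=(0,1)\}$ is the same event in all strata. Let $F_\ell$ be its intersection with the event that $B=1$ at label $\ell$.
\end{itemize}
In each case, \eqref{eq:comp} yields
\begin{equation}\label{eq:key}
P(A_s=a,\ F_\ell)=\varepsilon\sum_b\mu(b)\,\mathbf 1\{a_s(b,1)=a\}\,\sigma_\ell(b).
\end{equation}
This holds for all $s,a,\ell$ in (C), and for all $s$ and $a=\ell$ in (R).

\subsection*{Step 6: Recovering a law on $\{0,1\}^n$}

\emph{Configuration (C).} Let $T=\{A_0=1\}$. Then $P(T)=\varepsilon$. This is read from the table if $A$ is a covariate, and follows from equality in \eqref{eq:y1} at $s=0$ if $A=Y$.

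Equation \eqref{eq:key} with $s=0$ shows that $F_{(i,u)}\subseteq T$ and $P(F_{(i,u)})=\varepsilon/2$. With $s=i$ and $a=1-u$, it shows that $F_{(i,u)}\subseteq\{A_i=u\}$. Hence $F_{(i,u)}=T\cap\{A_i=u\}$. Taking $s=i$ and $\ell=(i',u')$ in \eqref{eq:key} now shows that, given $T$, the vector $(A_1,\dots,A_n)$ has the two-dimensional margins of $\mu$. Thus $m\in\CUT_n$.

\medskip\noindent
\emph{Configuration (R).} At level $(j,j)$ the table has $A=j$ with probability one. So \eqref{eq:key} gives $P(F_0)=\varepsilon$, and $P(F_j)=\varepsilon/2$ for $j\ne0$. Let $T=F_0$.

At level $s=(j,*)$, the table has $A_s\in\{0,j\}$ and $P(A_s=0)=\varepsilon$. By \eqref{eq:key}, $P(A_s=0,F_0)=\varepsilon$ and $P(A_s=j,F_j)=0$. Therefore $F_j\subseteq\{A_s=0\}=T$.

At level $s=(j,j')$ with distinct nonzero labels, \eqref{eq:key} gives $P(A_s=j,F_j)=\varepsilon/2$, so $F_j\subseteq\{A_s=j\}$. It follows that
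\begin{equation}\label{eq:pair}
P(F_{j'}\setminus F_j)\ge P(A_s=j',F_{j'})=\varepsilon\,\mu\{b:\sigma_j(b)=0,\ \sigma_{j'}(b)=1\}.
\end{equation}
For $j=(i,0)$ and $j'=(i,1)$, the right side is $\varepsilon/2$. Hence $F_{(i,0)}$ and $F_{(i,1)}$ partition $T$, and we may define a binary variable $\beta_i$ on $T$ by $\beta_i=u$ on $F_{(i,u)}$. For $i\ne i'$, take $j=(i,1-u)$ and $j'=(i',u')$ in \eqref{eq:pair}. This gives
\[
P(\beta_i=u,\beta_{i'}=u'\mid T)\ge\mu\{b:b_i=u,\ b_{i'}=u'\}.
\]
Both sides sum to one over $(u,u')$, so equality holds. Thus $m\in\CUT_n$, and \eqref{eq:red} is proved.

\subsection*{Step 7: Conclusion}

NP-hardness for compatible tables follows from \eqref{eq:red} and (F1).

To obtain strictly positive tables, write $L^{co}$ as a linear program over mixtures of all deterministic sets of equations. Its constraint matrix has zero-one entries and polynomially many rows. Its objective coefficients lie in $[-1,1]$ and have the number of values of $\bC$ as a common denominator. By duality and Cramer's rule, $L^{co}$ is, on compatible tables, a maximum of linear functions whose coefficients have polynomial bit length. Hence there is an integer $Q$, polynomial in the input length, such that $L^{co}$ is $2^Q$-Lipschitz in the maximum norm and $L^{co}(t_m)-\tau_m$ is either zero or at least $2^{-Q}$. Mix $t_m$ with the uniform table, which is compatible, giving the latter weight $2^{-2Q-2}$. The result is strictly positive and compatible. Its bound differs from $L^{co}(t_m)$ by at most $2^{-Q-2}$, so it still decides whether $m\in\CUT_n$.

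Finally, take any linear representation for the numbers of levels in Step 2. By \eqref{eq:red}, $\CUT_n$ is the projection onto $m$ of the polyhedron
\[
\bigl\{(m,q):-1\le m_{ii'}\le1,\ Fq\ge b+F't_m,\ \langle a,q\rangle\le\tau_m\bigr\}.
\]
This system adds only $n(n-1)+1$ inequalities to the representation, whose size is therefore $2^{\Omega(n)}$ by (F2). No covariate has more than $(2n+1)^2+2n$ levels. Choosing the largest $n$ for which this number is at most $K$ completes the proof. \qed

\end{document}
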